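\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{Superexponential stabilizability with a single bounded feedback\\
for self-adjoint parabolic control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
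\begin{document}
\maketitle

\begin{abstract}
Rapid stabilization provides one feedback for each decay rate. We study how much a single
bounded, time-independent feedback can achieve when the state operator is self-adjoint and
bounded above, and the control operator is unbounded of order at most $\gamma<1$. If the
system is rapidly stabilizable and the spectrum is a half-line, then one feedback of
arbitrarily small norm gives all decay rates at once. On the other hand, no nonzero
closed-loop trajectory is $O(\exp(-ct(\log t)^{1/(1-\gamma)}))$ once $c$ exceeds an explicit
threshold depending on the feedback. The power of the logarithm is optimal, and so is the
threshold when $\gamma=0$. For the heat equation on $\R^n$ controlled from an arbitrary thick
set, we construct feedback laws of arbitrarily small norm which attain the optimal order
$\exp(-ct\log t)$.
\end{abstract}

\section{Introduction and main results}

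\paragraph{Notations.}
We put $\N:=\{0,1,2,\dots\}$. Hilbert spaces are complex, separable and nonzero.
The symbol $\cL(X;U)$ stands for the bounded operators from $X$ to $U$, and
$\cL(X):=\cL(X;X)$. The domain and the spectrum of an operator $T$ are $D(T)$ and
$\sigma(T)$, and $\|T\|_2$ is its Hilbert--Schmidt norm. A scalar is identified with the
corresponding multiple of the identity, and a function with the operator of multiplication by
it. The indicator function of a set $E$ is $\chi_E$. Constants $C$ may change from line to line.

\subsection{Reminders and preliminaries}

Let $X$ and $U$ be Hilbert spaces. The pair $[A,B]$ denotes the system $y_t=Ay+Bu$, under the
following assumptions.
\begin{enumerate}
\item[$(A_1)$] The operator $A$ is self-adjoint and bounded above in $X$.
\end{enumerate}
Let $S(\cdot)$ be its semigroup and fix $\rho_0>\max\sigma(A)$. Let $X_{-\gamma}$ be the
completion of $X$ for the norm $\|(\rho_0-A)^{-\gamma}\cdot\|$. Functions of $A$ are extended
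to this space without change of notation.
\begin{enumerate}
\item[$(A_2)$] $B\in\cL(U;X_{-\gamma})$ for some $\gamma\in[0,1)$. We put $p:=1/(1-\gamma)$.
\end{enumerate}
This is the self-adjoint case of the setting of Ma, Tr\'elat, Wang and Yu \cite{MTWY}, and it
contains both of their examples. For $K\in\cL(X;U)$, the closed-loop semigroup $S_K(\cdot)$ is
defined by
\[
S_K(t)y_0=S(t)y_0+\int_0^tS(t-s)BKS_K(s)y_0\,ds .
\]
Since $\|S(t)B\|_{\cL(U;X)}=O(t^{-\gamma})$ as $t\to0$, the Picard iterates converge in
operator norm, uniformly for $t$ and $K$ in bounded sets. Hence $K\mapsto S_K(t)$ is norm
continuous, and the growth bound
\[
w(K):=\inf_{t>0}t^{-1}\log\|S_K(t)\|
\]
is upper semicontinuous on $\cL(X;U)$. For large $\re\lambda$, the Laplace transform
$\widehat y$ of $y=S_K(\cdot)y_0$ satisfies
\begin{equation}\label{laplace}
\widehat y(\lambda)=(\lambda-A)^{-1}y_0+(\lambda-A)^{-1}BK\widehat y(\lambda).
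\end{equation}
If $y$ decays faster than every exponential, then $\widehat y$ is entire and \eqref{laplace}
holds for all $\lambda\notin\sigma(A)$.

\begin{definition}
The pair $[A,B]$ is \emph{rapidly stabilizable with bounded feedback law} if
$\inf_Kw(K)=-\infty$. A feedback law $K\in\cL(X;U)$ is \emph{superstabilizing} if
$w(K)=-\infty$, that is, if $\|S_K(t)\|=O(e^{-\alpha t})$ for every $\alpha>0$.
\end{definition}

By \cite[Corollary 1.14]{MTWY}, the first property holds if and only if, for each $\alpha>0$,
there is $C(\alpha)$ with
\begin{equation}\label{hautus}
\|\varphi\|^2\le C(\alpha)\big(\|(\lambda-A)\varphi\|^2+\|B^*\varphi\|^2\big)
\quad\text{for }\re\lambda>-\alpha,\ \varphi\in D(A).
\end{equation}
A measurable set $\omega\subset\R^n$ is \emph{thick} if there are $\theta,L>0$ such that
$|\omega\cap(x+[0,L]^n)|\ge\theta L^n$ for all $x\in\R^n$.

\subsection{Problems and motivation}

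In \cite{MTWY}, the feedback is designed on a spectral subspace that grows with the prescribed
rate. To see how far the conclusion can be improved, we ask two questions.
\begin{enumerate}
\item[$(P1)$] Does \eqref{hautus} give one bounded feedback law which works for all rates?
\item[$(P2)$] What is the fastest decay that one bounded feedback law can produce?
\end{enumerate}
For the heat equation in a bounded domain, Keldysh's theorem gives a negative answer to $(P1)$
(see Section~\ref{sec-compact}). However, a distinctive feature of \cite{MTWY} is that the
semigroup need not be compact. In the noncompact case the answer can be positive, and the answer
to $(P2)$ is then governed by the exponent $\gamma$ in $(A_2)$.

\subsection{Main results and novelties}

\begin{theorem}\label{thm-abstract}
Assume $(A_1)$ and $(A_2)$. The following are equivalent.
\begin{enumerate}
\item[$(i)$] For every $k>0$, there is a superstabilizing feedback law $K$ with $\|K\|\le k$.
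\item[$(ii)$] The set $\sigma(A)$ is a half-line, and $[A,B]$ is rapidly stabilizable with
bounded feedback law.
\item[$(iii)$] The set $\sigma(A)$ is a half-line, and \eqref{hautus} holds for each $\alpha>0$.
\end{enumerate}
\end{theorem}

The second result is a lower bound, together with its optimality.

\begin{theorem}\label{thm-lower}
Assume $(A_1)$ and $(A_2)$.
\begin{enumerate}
\item[$(i)$] Let $K\in\cL(X;U)$ and $\kappa:=\|(\rho_0-A)^{-\gamma}BK\|$. If $y_0\in X$ satisfies
\[
\|S_K(t)y_0\|\le Ce^{-ct(\log t)^p}\quad(t\ge1)\qquad\text{with}\qquad
c>\Big(\frac{2\kappa}{\pi p}\Big)^p,
\]
then $y_0=0$.
\item[$(ii)$] Let $\sigma(A)$ be a half-line, $U=X$ and $B=(\rho_0-A)^\gamma$. There are
$K\in\cL(X)$ and $c,C>0$ such that $\|S_K(t)\|\le Ce^{-ct(\log t)^p}$ for $t\ge1$.
\item[$(iii)$] Let $\sigma(A)$ be a half-line, $U=X$ and $B=I$. For $k>0$ and $0<c<2k/\pi$,
there are $K$ with $\|K\|\le k$ and $C>0$ such that $\|S_K(t)\|\le Ce^{-ct\log t}$ for $t\ge1$.
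\end{enumerate}
\end{theorem}

Our main construction shows that the heat equation reaches the optimal order from every set
from which it can be stabilized at all.

\begin{theorem}\label{thm-heat}
Let $n\ge1$, let $\omega\subset\R^n$ be measurable, and take $X=U=L^2(\R^n;\C)$, $A=\Delta$
and $B=\chi_\omega$. The following are equivalent.
\begin{enumerate}
\item[$(i)$] The set $\omega$ is thick.
\item[$(ii)$] There is $K\in\cL(X)$ with $w(K)<0$.
\item[$(iii)$] There is $c_\omega>0$ such that, for every $k\in(0,1]$, one can find
$K\in\cL(X)$ and $C>0$ with
\[
\|K\|\le k\qquad\text{and}\qquad
\big\|e^{t(\Delta+\chi_\omega K)}\big\|\le Ce^{-c_\omega k\,t\log t}\quad(t\ge1).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
We add three comments.
\begin{enumerate}
\item[$(i)$] Let $c^*(\omega,k)$ be the supremum of those $c$ for which some $K$ with
$\|K\|\le k$ gives $\|e^{t(\Delta+\chi_\omega K)}\|=O(e^{-ct\log t})$. For thick $\omega$ and
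$0<k\le1$, Theorems~\ref{thm-lower} and~\ref{thm-heat} yield
\[
c_\omega k\le c^*(\omega,k)\le c^*(\R^n,k)=\frac{2k}{\pi}.
\]
Thus both the order $t\log t$ and the linear dependence on the gain are optimal. We do not
determine the exact value of $c^*(\omega,k)$ for a general thick set.
\item[$(ii)$] These statements concern large times. Our feedback laws are nonlocal and have
infinite rank. The constant $C$ depends on $k$, and we do not estimate it.
\item[$(iii)$] The control operator in \cite[Section 5.2]{MTWY} is $(-\Delta)^sa_\omega$, where
$a_\omega$ is bounded and $\inf_\omega a_\omega>0$. For $s=0$ and thick $\omega$, the decay in
Theorem~\ref{thm-heat} is obtained with the feedback $(\chi_\omega/a_\omega)K$. For $s>0$, the
functions $\delta^{n/2}\varphi(\delta x)$ with $\delta\to0$ violate \eqref{hautus} at
$\lambda=0$. Hence \cite[Theorem 5.10]{MTWY} must be restricted to $s=0$. This is why
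Theorem~\ref{thm-lower}$(ii)$ uses the shifted power $(\rho_0-A)^\gamma$.
\end{enumerate}
\end{remark}

\noindent\textbf{Novelties.} When $\sigma(A)$ is a half-line, we make the feedback of
\cite[Corollary 1.14]{MTWY} independent of the rate and arbitrarily small. We identify the
optimal order of decay under $(A_1)$--$(A_2)$ for each $\gamma\in[0,1)$. For the heat equation
we attain this order with no assumption on the control set beyond thickness.

\subsection{Comments on related works}

Thickness characterizes null controllability \cite{EV,WWZZ} and stabilizability \cite{HWW} of
the heat equation on $\R^n$. The closest predecessor of Theorem~\ref{thm-heat} is due to
Alphonse and Martin \cite{AM}. Building on \cite{Xiang}, they obtain the rate $\alpha$ from any
thick set with a feedback whose gain is of size $e^{C\sqrt\alpha}$. For recent work on rapid
stabilization, see \cite{GHMXZ,HL,XXZ}. Time-varying feedback laws can give finite-time
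stabilization \cite{CN,Xiang}. We know of no earlier superstabilizing bounded static feedback
for the heat equation with localized control.

Semigroups with growth bound $-\infty$ are called superstable \cite{Bal,CMP}. The classical
analytic example is the Riemann--Liouville semigroup \cite[Section 23.16]{HP}, which we use for
Theorem~\ref{thm-lower}$(iii)$. Herrero \cite{Her} showed that a bounded normal operator whose
spectrum is connected and contains $0$ is a limit of nilpotent operators. The consequence that
small perturbations can stabilize such an operator is pointed out in \cite{MST}.
Theorem~\ref{thm-abstract} rests on the extension of Herrero's result by Apostol, Foia\c s and
Voiculescu \cite{AFV}. These approximation theorems concern bounded operators and impose no
constraint on the range of the perturbation.

Several of our tools are borrowed. Deriving lower bounds from the Laplace transform and the
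Phragm\'en--Lindel\"of principle is a method of Agmon and Nirenberg \cite{AN}. Finding a
feedback through a similarity with a target operator is the principle of Fredholm backstepping
\cite{CL,HL}. The Fourier method for commutator equations is that of \cite{BDM}. The appendix
counts dimensions per unit volume, in the spirit of Landau \cite{Lan}.

\subsection{Structure of the paper}

Section~\ref{sec-prel} lists the quoted results and builds a model operator with empty
spectrum. Theorems~\ref{thm-abstract} and~\ref{thm-lower} are proved in
Sections~\ref{sec-abstract} and~\ref{sec-lower}. Section~\ref{sec-examples} treats heat
equations and contains the proof of Theorem~\ref{thm-heat}, apart from a lemma on thick sets
which is proved in Section~\ref{sec-appendix}.

\section{Preliminary results}\label{sec-prel}

\subsection{Quoted results}

\begin{enumerate}
\item[(F1)] Let $A$ and $B$ be bounded, with $A$ not necessarily self-adjoint. If
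$\varphi\mapsto((\lambda-A^*)\varphi,B^*\varphi)$ is bounded below for each $\lambda\in\C$, then
the Gramian $\int_0^1e^{tA}BB^*e^{tA^*}dt$ is invertible (see \cite[Lemma 2.1]{MTWY}).
\item[(F2)] A bounded operator $T$ on an infinite-dimensional Hilbert space is a norm limit of
nilpotent operators if and only if its spectrum and its essential spectrum are connected and
contain $0$, and $T-\lambda$ has index $0$ whenever it is semi-Fredholm \cite{AFV}. These
conditions hold if $\sigma(T)=[0,1]$, because $T-\lambda$ is not semi-Fredholm at a non-isolated
boundary point $\lambda$ of $\sigma(T)$ \cite[Section XI.6]{Conway}.
\item[(F3)] Let $\omega$ be thick and let $\Xi\subset\R^n$ be bounded. Then
$\|f\|\le C\|\chi_\omega f\|$ for all $f\in L^2(\R^n)$ whose Fourier transform is supported in
$\Xi$. If $n=1$ and $\Xi$ is a union of two intervals of length $1$, then $C$ depends only on
$\omega$ \cite[Theorems 2 and 3]{Kov}.
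\item[(F4)] If $\omega$ is thick, then $[\Delta,\chi_\omega]$ is null controllable in every
positive time by $L^2$ controls \cite{EV,WWZZ}. If $[\Delta,\chi_\omega]$ is exponentially
stabilizable by a bounded feedback, then $\omega$ is thick \cite[Theorem 1.1]{HWW}.
\end{enumerate}

\subsection{A model operator with empty spectrum}

We first send one eigenvalue $x$ to $-\infty$ by attaching to it a chain of finite matrices.
The essential point is that the couplings are extremely small, while the $j$-th matrix stays
within an absolute distance of $-j$.

\begin{lemma}\label{lem-chain}
Let $x\in[-1,0]$ and let $\nu\ge8$ be an integer. Put $d_{-1}:=1$ and $d_j:=8^j\nu$ for
$j\in\N$. Let $(e_k)_{k\ge1}$ be the canonical basis of $\ell^2$, and let
$\mathcal H_j:=\operatorname{span}\{e_k:d_{j-1}<k\le d_j\}$. There are
$\Omega_j\in\cL(\mathcal H_j)$ and $v_j\in\operatorname{span}\{e_k:k\le d_{j-1}\}$, with
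$\|\Omega_j\|\le103$ and $\|v_j\|\le e^{-d_j}$, for which the following holds. Define
\[
Pe_1:=e^{-d_0}e_2,\qquad Pe_{d_j}:=v_j+e^{-d_{j+1}}e_{d_j+1}\quad(j\in\N),\qquad
Pe_k:=0\quad\text{otherwise}.
\]
Then $\cM:=\big(x\oplus\bigoplus_{j\in\N}(\Omega_j-j)\big)+P$ has empty spectrum, and
\begin{equation}\label{chain-res}
\|(z-\cM)^{-1}\|\le2^{d_j+1}\quad\text{for }j\in\N,\ \re z\ge200-j.
\end{equation}
\end{lemma}

\begin{proof}
Let $\cM_j$ be the upper left $d_j\times d_j$ corner of $\cM$. We shall arrange that its
characteristic polynomial is $q_j$, where $q_{-1}(z):=z-x$ and $q_j(z):=(z+j)^{d_j}$ for
$j\in\N$.

\smallskip
\emph{Step 1. We define $\Omega_j$.}

Euclidean division gives $q_j=a_jq_{j-1}+r_j$, with $a_j$ monic and $\deg r_j<d_{j-1}$. In the
variable $\zeta=z+j$ we have $q_{j-1}=(\zeta-s)^{d_{j-1}}$ with $|s|\le1$. Since
$d_{j-1}\le d_j/8$, we get for $|\zeta|\ge3$
\[
|r_j|=\Big|\sum_{k<d_{j-1}}\binom{d_j}{k}s^{d_j-k}(\zeta-s)^k\Big|
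\le\big(2(|\zeta|+1)^{1/8}\big)^{d_j}<|\zeta|^{d_j}=|q_j|.
\]
Hence all roots of $a_j$ satisfy $|z+j|<3$. Let $\Omega_j-j$ be the lower bidiagonal matrix
which has these roots on the diagonal and the number $100$ on the subdiagonal. Then
$\|\Omega_j\|\le103$.

\smallskip
\emph{Step 2. We choose $v_j$ so that $\det(z-\cM_j)=q_j(z)$.}

The matrix $\cM_j$ vanishes below its subdiagonal. Let $\beta_j$ be the product of its
subdiagonal entries, with $\beta_{-1}:=1$. As $d_{j-1}+1\le d_j/4$, induction gives
\begin{equation}\label{beta}
\beta_j=\beta_{j-1}e^{-d_j}100^{\,d_j-d_{j-1}-1}\ge(100^{3/4}/e)^{d_j}\ge1 .
\end{equation}
Suppose that $\det(z-\cM_{j-1})=q_{j-1}(z)$, and write $d=d_{j-1}$. Set
\[
v_j:=-\beta_j^{-1}r_j(\cM_{j-1})e_1=-\beta_j^{-1}(\cM_{j-1}+j)^{d_j}e_1,
\]
where the second equality is the Cayley--Hamilton theorem. Cramer's rule gives
$e_d^\top(z-\cM_{j-1})^{-1}e_1=\beta_{j-1}/q_{j-1}(z)$. Moreover,
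$(z-\cM_{j-1})^{-1}(r_j(z)-r_j(\cM_{j-1}))$ is a polynomial in $\cM_{j-1}$ of degree at most
$d-2$, and $e_d^\top\cM_{j-1}^ke_1=0$ for $k\le d-2$. Therefore
\[
e_d^\top(z-\cM_{j-1})^{-1}v_j=-\frac{\beta_{j-1}r_j(z)}{\beta_jq_{j-1}(z)}.
\]
Both off-diagonal blocks of $\cM_j$ in $\C^d\oplus\mathcal H_j$ have rank at most one. The Schur
complement formula and \eqref{beta} now yield
\[
\det(z-\cM_j)=q_{j-1}a_j\Big(1-\frac{e^{-d_j}100^{\,d_j-d-1}}{a_j}\,
e_d^\top(z-\cM_{j-1})^{-1}v_j\Big)=q_{j-1}a_j+r_j=q_j .
\]

\smallskip
\emph{Step 3. We prove by induction that $\|v_j\|\le e^{-d_j}$ and}
\begin{equation}\label{corner-res}
\|(z-\cM_j)^{-1}\|\le\big(1+200/|z+j|\big)^{d_j}\qquad(z\ne-j).
\end{equation}

First, $\|v_0\|\le\beta_0^{-1}\le e^{-d_0}$. Suppose that $\|v_i\|\le1$ for all $i\le j$. The
columns of $\cM_j+j$ which belong to $\mathcal H_i$ (or to $\C e_1\oplus\mathcal H_0$ if $i=0$)
have norm at most $j-i+104$, and there are at most $8^{i-j}d_j$ of them. Thus
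\[
\|\cM_j+j\|_2^2\le d_j\sum_{l\ge0}8^{-l}(l+104)^2\le200^2d_j .
\]
The singular values $s_1\ge\dots\ge s_{d_j}$ of $z-\cM_j$ therefore satisfy
$\sum s_k^2\le d_j(|z+j|+200)^2$. By Step 2, their product is $|z+j|^{d_j}$. The inequality of
arithmetic and geometric means gives $\prod_{k<d_j}s_k\le\sqrt e\,(|z+j|+200)^{d_j-1}$, and
\eqref{corner-res} follows. Cauchy's formula on the circle $|z+j|=1$ then gives
$\|(\cM_j+j+1)^{d_{j+1}}\|\le2^{d_{j+1}}201^{d_j}$. By \eqref{beta},
\[
\|v_{j+1}\|\le\big(2e\cdot201^{1/8}\cdot100^{-3/4}\big)^{d_{j+1}}
\le0.34^{\,d_{j+1}}\le e^{-d_{j+1}} .
\]

\smallskip
\emph{Step 4. We prove \eqref{chain-res}.}

Let $\cM':=\cM_j\oplus\bigoplus_{i>j}(\Omega_i-i)$ and $\re z\ge200-j$. By \eqref{corner-res} and
Step 1, $\|(z-\cM')^{-1}\|\le2^{d_j}$. On the other hand,
$\|\cM-\cM'\|\le2\sum_{i>j}e^{-d_i}\le3e^{-8d_j}$. A Neumann series ends the proof.
\end{proof}

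In infinite dimensions there is room to give every eigenvector its own chain.

\begin{proposition}\label{prop-model}
Let $X=\bigoplus_{j\in\N}(V_j'\oplus V_j)$ be an orthogonal sum of infinite-dimensional spaces.
Let $E_j$ be the projection onto $V_j'\oplus V_j$, and let $\cN:=\sum_jjE_j$. Let $H_j$ be
self-adjoint operators on $V_j'$ with $-1\le H_j\le0$, and let $\eta\in(0,\frac12]$. There are
$\Omega_j\in\cL(V_j)$, $P\in\cL(X)$ and $\nu\in\N$ such that
\begin{equation}\label{P-small}
\|\Omega_j\|\le103,\qquad\|PE_j\|\le\eta e^{-3j},\qquad E_iPE_j=0\quad(i>j+1),
\end{equation}
and such that the following holds. With $\cD:=\bigoplus_j(H_j\oplus\Omega_j)$, the operator
$M:=-\cN+\cD+P$ has empty spectrum and satisfies
\begin{align}
\|(z-M)^{-1}\|&\le2^{8^j\nu+1}&&(j\in\N,\ \re z\ge200-j),\label{model-res}\\
\|e^{tM}\|&\le\exp\Big(Ct-\frac{t\log t}{\log8}\Big)&&(t\ge1).\label{model-decay}
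\end{align}
\end{proposition}

\begin{proof}
Take $\nu\ge8$ with $3e^{-\nu}\le\eta/2$. For each $J\in\N$, choose a self-adjoint $H_J'$ on
$V_J'$, with finite spectrum in $[-1,0]$, such that $\|H_J'-H_J\|\le\frac\eta2e^{-3J}$. Choose an
orthonormal eigenbasis of $H_J'$.

For each vector of this basis, with eigenvalue $x$, take the operator $\cM-J$, where $\cM$ is
given by Lemma~\ref{lem-chain} with $8^J\nu$ in place of $\nu$. Identify its vector $e_1$ with
the chosen eigenvector, and assign its space $\mathcal H_i$ to the level $J+i$. For each $j$, the
orthogonal sum of all the spaces assigned to level $j$ is separable and infinite-dimensional.
We identify it with $V_j$.

Let $M$ be the direct sum of all these operators. It has the form $-\cN+\cD+P$, where $P$
consists of the couplings of the chains and of $\bigoplus_j(H_j'-H_j)$. The couplings have norm
at most $3e^{-8^j\nu}\le\frac\eta2e^{-3j}$ on $E_jX$. This gives \eqref{P-small}, and in
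particular $\|M+\cN\|\le104$.

For a chain with $J\le j$, the bound \eqref{model-res} follows from \eqref{chain-res}. A chain
with $J>j$ is within distance $104$ of a self-adjoint operator bounded above by $-J$, so its
resolvent has norm at most $1$ for $\re z\ge200-j$. Hence \eqref{model-res} holds.

We also have $\|(z-M)^{-1}\|\le1$ for $|\im z|\ge105$. So the contour in the Cauchy integral for
$e^{tM}$ can be moved to
\begin{equation}\label{contour}
\Gamma_j:=\partial\{z\in\C:\re z\le200-j,\ |\im z|\le105\}.
\end{equation}
We obtain $\|e^{tM}\|\le C2^{8^j\nu}e^{(200-j)t}$ for $t\ge1$. The choice
$j=\lfloor\log t/\log8\rfloor$ gives \eqref{model-decay}.
\end{proof}

\section{Superstabilizability by small feedback laws}\label{sec-abstract}

The next lemma turns a small perturbation of a bounded controllable system into a small feedback.

\begin{lemma}\label{lem-local}
Let $A'\in\cL(X)$ and $B'\in\cL(U;X)$ have an invertible Gramian $\mathcal G$. There are
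$\delta,C>0$ such that each $M\in\cL(X)$ with $\|M-A'\|\le\delta$ is similar to $A'+B'K'$ for
some $K'$ with $\|K'\|\le C\|M-A'\|$.
\end{lemma}

\begin{proof}
Put $v(t):=B'^*e^{tA'^*}\mathcal G^{-1}(M-A')$, so that $\int_0^1e^{tA'}B'v(t)\,dt=M-A'$. Define
\[
G:=\int_0^1v(t)e^{tM}dt,\qquad Z:=\int_0^1\!\!\int_0^te^{sA'}B'v(t)e^{(t-s)M}\,ds\,dt .
\]
Both are $O(\|M-A'\|)$. Integrating the derivative in $s$ of the last integrand, we find
$A'Z-ZM=M-A'-B'G$, that is, $(I+Z)M=A'(I+Z)+B'G$. For small $\delta$ we may take
$K':=G(I+Z)^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-abstract}]
The equivalence of $(ii)$ and $(iii)$ is \cite[Corollary 1.14]{MTWY}.

\smallskip
\emph{Step 1. We show $(i)\Rightarrow(ii)$.}

Only the claim on $\sigma(A)$ needs a proof. If it is false, some circle $\Gamma$ disjoint from
$\sigma(A)$ surrounds a nonempty part of $\sigma(A)$. Take $y_0\ne0$ in the corresponding
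spectral subspace. If $K$ is superstabilizing, then $\widehat y$ is entire, so
$\oint_\Gamma\widehat y\,d\lambda=0$. By \eqref{laplace}, $\widehat y(\lambda)$ tends to
$(\lambda-A)^{-1}y_0$ uniformly on $\Gamma$ as $\|K\|\to0$. Hence $2\pi\ii y_0=0$, a
contradiction.

\smallskip
From now on we assume $(iii)$. After a shift, $\sigma(A)=(-\infty,0]$. For $j\ge1$, let
$\Pi_j:=\chi_{[-j,0]}(A)$ and $B_j:=\Pi_jB\in\cL(U;\Pi_jX)$. Let $\mathcal K_j$ be the set of all
$K\in\cL(X;U)$ such that
\[
K=K\Pi_j\qquad\text{and}\qquad\sigma\big((A+B_jK)|_{\Pi_jX}\big)=\{-j\},
\]
and let $\mathcal K_0:=\{0\}$.

\smallskip
\emph{Step 2. We show that $w(K)\le-j$ for $K\in\mathcal K_j$ and $j\ge1$.}

Let $y=S_K(\cdot)y_0$ and $\alpha<j$. The component $\Pi_jy$ solves the equation with bounded
generator $(A+B_jK)|_{\Pi_jX}$, so $\|\Pi_jy(t)\|\le Ce^{-\alpha t}\|y_0\|$. The control
$Ky=K\Pi_jy$ satisfies a bound of the same form. So does $(I-\Pi_j)y$, by Duhamel's formula and
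the estimate $\|(I-\Pi_j)S(t)B\|\le C(1+t^{-\gamma})e^{-jt}$.

\smallskip
\emph{Step 3. We show that $\mathcal K_j$ lies in the closure of $\mathcal K_{j+1}$.}

Let $K\in\mathcal K_j$ and $A':=(A+B_{j+1}K)|_{\Pi_{j+1}X}$. We claim that
$\sigma(A')=[-j-1,-j]$. This is clear for $j=0$. For $j\ge1$, the subspace
$(\Pi_{j+1}-\Pi_j)X$ is invariant under $A'$. On it, $A'$ equals $A$ and has approximate point
spectrum $[-j-1,-j]$. The quotient operator has spectrum $\{-j\}$. The claim follows.

By (F2), $A'$ is a norm limit of operators with spectrum $\{-j-1\}$. By \eqref{hautus}, the pair
$[A|_{\Pi_{j+1}X},B_{j+1}]$ satisfies the hypothesis of (F1). This hypothesis is invariant under
bounded feedback, so it holds for $[A',B_{j+1}]$. Lemma~\ref{lem-local} now gives arbitrarily
small $K'$ with $\sigma(A'+B_{j+1}K')=\{-j-1\}$. Then $K+K'\Pi_{j+1}\in\mathcal K_{j+1}$.

\smallskip
\emph{Step 4. We conclude.}

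Let $\mathcal B_0$ be the closed ball of radius $k$ centered at $0$ in $\cL(X;U)$. Suppose that
$\mathcal B_j$ is a closed ball of positive radius with center in $\mathcal K_j$. By Step 3, its
interior meets $\mathcal K_{j+1}$. By Step 2 and the upper semicontinuity of $w$, there is a
closed ball $\mathcal B_{j+1}\subset\mathcal B_j$, with center in $\mathcal K_{j+1}$ and radius
in $(0,2^{-j}]$, on which $w<-j$. The common point $K$ of these balls satisfies $\|K\|\le k$ and
$w(K)=-\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm-lower}}\label{sec-lower}

Shifting $A$ and $\rho_0$ by the same constant multiplies $S_K(t)$ by an exponential. This factor
is absorbed by an arbitrarily small change of $c$, so we may shift freely.

\begin{proof}[Proof of $(i)$]
We take $\rho_0=0$. Choose $\kappa'>\kappa$ and $a$ such that
\begin{equation}\label{choice-a}
c^{-1/p}<a<\frac{\pi p}{2\kappa'} .
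\end{equation}
Consider the entire function $F(\zeta):=\int_0^\infty e^{\zeta t}S_K(t)y_0\,dt$. We write
$x=\re\zeta$ and, for a large $x_0>1$, we put
\[
\Sigma:=\{\zeta\in\C:x>x_0,\ |\im\zeta|<\kappa'x^\gamma\}.
\]

\emph{Step 1. We show that $F$ is bounded outside $\Sigma$.}

Let $d(\zeta)$ be the distance from $\zeta$ to $[0,\infty)$. If $d(\zeta)>0$, then
\eqref{laplace} and the spectral theorem give
\[
\|F(\zeta)\|\le\frac{\|y_0\|}{d(\zeta)}+\kappa\,\mu(\zeta)\|F(\zeta)\|,\qquad
\mu(\zeta):=\sup_{s>0}\frac{s^\gamma}{|s-\zeta|}.
\]
Let $\zeta\to\infty$ outside $\Sigma$. If $\gamma=0$, then $\mu=1/d$ and $\liminf d\ge\kappa'$.
If $\gamma>0$, then $d\to\infty$, and the inequality $s^\gamma\le x_+^\gamma+|s-\zeta|^\gamma$
gives $\mu\le x_+^\gamma/d+d^{\gamma-1}$. In both cases
$\limsup\kappa\mu\le\kappa/\kappa'<1$, which proves the claim.

\smallskip
\emph{Step 2. We show that $F$ is bounded in $\Sigma$.}

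Put $t_x:=\exp\big(((x+1)/c)^{1/p}\big)$. For $t\ge t_x$, the integrand defining $F$ has norm at
most $Ce^{-t}$. By \eqref{choice-a},
\[
\log^+\|F(\zeta)\|\le Cxt_x=o\big(\exp(ax^{1/p})\big)\quad\text{as }\zeta\to\infty
\text{ in }\Sigma .
\]
Since $1/p=1-\gamma$, Taylor's formula gives, in $\overline\Sigma$,
\[
\zeta^{1/p}=x^{1/p}+\ii p^{-1}x^{-\gamma}\im\zeta+O(x^{\gamma-1}).
\]
We have $a\kappa'/p<\pi/2$. So, for $x_0$ large, the harmonic function
$h(\zeta):=\re\exp(a\zeta^{1/p})$ satisfies $h\ge c_0\exp(ax^{1/p})$ in $\overline\Sigma$, with
$c_0>0$. For each $\delta>0$, the subharmonic function $\log\|F\|-\delta h$ tends to $-\infty$ at
infinity in $\Sigma$. By Step 1, it is bounded above on $\partial\Sigma$ uniformly in $\delta$.
We apply the maximum principle and let $\delta\to0$.

\smallskip
By Liouville's theorem, $F$ is constant. It tends to $0$ along the negative axis. Hence $F=0$,
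and so $y_0=0$.
\end{proof}

\begin{proof}[Proof of $(ii)$]
We take $\sigma(A)=(-\infty,0]$. The projections $E_j:=\chi_{(-(j+1)^p,-j^p]}(A)$ have infinite
rank. Split each $E_jX$ into two infinite-dimensional orthogonal parts, and apply
Proposition~\ref{prop-model} with $H_j=0$ and $\eta=\frac12$.

Fix an integer $l>p$. Take $\rho\ge300$ so large that $|\arg(\rho-z)|\le\pi/(4l)$ whenever
$\re z\le200$ and $|\im z|\le105$. Put
\[
G:=\rho-M,\qquad G_0:=\rho+\cN-\cD=G+P .
\]
In view of their numerical ranges, both operators are invertible and sectorial of angle at most
$\pi/(4l)$. We use the standard properties of their powers \cite[Section 3.1]{Haase}.

By \eqref{P-small}, $\cN^aP\cN^b$ extends to a bounded operator for all $a,b\in\N$. Hence
$D(G^l)=D(G_0^l)$, and $G^l-G_0^l$ is bounded. With $\beta:=p/l<1$, Balakrishnan's formula gives,
on the common core $D(G^l)$,
\[
G^p-G_0^p=\frac{\sin\pi\beta}{\pi}\int_0^\infty
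s^\beta(s+G^l)^{-1}(G^l-G_0^l)(s+G_0^l)^{-1}ds .
\]
The integrand is $O(s^\beta(1+s)^{-2})$, so $G^p-G_0^p$ is bounded.

The operator $G_0^p$ is block diagonal, and the binomial series gives
$\|(G_0^p-j^p)E_j\|\le C(1+j)^{p-1}$. We also have
\[
\|(A+j^p)E_j\|\le C(1+j)^{p-1},\qquad\|(\rho_0-A)^{-\gamma}E_j\|\le C(1+j)^{1-p},
\]
because $p\gamma=p-1$. Therefore $D(G^p)=D(A)$, and $K:=-(\rho_0-A)^{-\gamma}(G^p+A)$ extends to
a bounded operator. On $D(A)$ we have $A+BK=-G^p$. With $\Gamma_j$ as in \eqref{contour}, it
follows that
\[
S_K(t)=e^{-tG^p}=\frac1{2\pi\ii}\int_{\Gamma_j}e^{-t(\rho-z)^p}(z-M)^{-1}dz .
\]
On $\Gamma_j$ we have $\re(\rho-z)^p\ge\frac12(\rho-\re z)^p$ and $\rho-\re z\ge j+1$. By
\eqref{model-res}, $\|S_K(t)\|\le C2^{8^j\nu}e^{-tj^p/2}$ for $t\ge1$. It remains to take
$j=\lfloor\log t/\log8\rfloor$.
\end{proof}

\begin{proof}[Proof of $(iii)$]
Again we take $\sigma(A)=(-\infty,0]$. On $L^2(0,1)$, consider
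\[
J^zf(x):=\frac1{\Gamma(z)}\int_0^x(x-s)^{z-1}f(s)\,ds,\qquad\re z>0 .
\]
This is a holomorphic semigroup. If $G$ is its generator, then $\ii G$ generates the boundary
group $(J^{\ii s})_{s\in\R}$ \cite[Section 23.16]{HP}. Young's inequality gives
$\|J^t\|\le1/\Gamma(1+t)$ for $t>0$.

For $\delta>0$, the operator $e^{-\delta x}J^ze^{\delta x}$ is a compression of the Fourier
multiplier $(\delta+\ii\xi)^{-z}$. Hence $\|J^z\|\le e^\delta\delta^{-\re z}e^{\pi|\im z|/2}$.
Letting $\re z\to0$ and then $\delta\to0$, we get $\|J^{\ii s}\|\le e^{\pi|s|/2}$. Thus
$|\im\langle Gf,f\rangle|\le\frac\pi2\|f\|^2$ on $D(G)$. So $G=H+\ii Y$, where $Y$ is
self-adjoint, $\|Y\|\le\pi/2$ and $H$ is symmetric. By bounded perturbation, $H$ and $\pm\ii H$
generate semigroups. Hence $H$ is self-adjoint and bounded above. Let $h:=\max\sigma(H)$.

Choose $c'\in(c,2k/\pi)$ and put $\delta:=k-\pi c'/2$. On $X\otimes L^2(0,1)$, the self-adjoint
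operator $A':=A\otimes I+c'I\otimes(H-h)$ has spectrum $(-\infty,0]$. For each $j\in\N$, the
spectral subspaces of $A'$ and $A$ for the interval $(-(j+1)\delta,-j\delta]$ are
infinite-dimensional. A unitary operator $T$ which matches these subspaces satisfies
$\|TA'T^*-A\|\le\delta$. Set
\[
K:=T(A'+\ii c'I\otimes Y)T^*-A .
\]
Then $\|K\|\le k$, and $S_K(t)=e^{-c'ht}\,T\big(S(t)\otimes J^{c't}\big)T^*$ has norm at most
$e^{-c'ht}/\Gamma(1+c't)$. Stirling's formula ends the proof.
\end{proof}

\section{Examples}\label{sec-examples}

\subsection{Heat equation on a bounded domain}\label{sec-compact}

Assume $(A_1)$ and $(A_2)$, and let $(\rho_0-A)^{-1}$ belong to a Schatten class of finite order.
This covers the heat equation with Dirichlet boundary control in \cite[Section 5.1]{MTWY}. Then
no bounded feedback is superstabilizing, whatever its norm.

Indeed, by \eqref{laplace}, the resolvent of the closed-loop generator at a large real $\rho$ is
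$(I+T)(\rho-A)^{-1}$, where $T$ is compact and $I+T$ is invertible. Keldysh's theorem
\cite[Theorem V.8.1]{GK} says that the product of such an $I+T$ with an injective self-adjoint
operator of finite Schatten order has a complete system of root vectors. So the closed-loop
generator has an eigenvalue, and $w(K)>-\infty$.

\subsection{Heat equation on the whole space: proof of Theorem \ref{thm-heat}}

The difficulty is that the perturbation of $\Delta$ must take its values in $L^2(\omega)$. We
realize the model of Proposition~\ref{prop-model} in two stages. The blocks $\Omega_j$ are not
small, so we place them on subspaces which can be controlled at a cost independent of the
frequency. The remainder $P$ is so small at high frequencies that null controllability suffices
to produce it.

Let $\omega$ be thick, $\varepsilon>0$ and $m\ge1$ an integer. From now on we rescale time and
write $A:=\varepsilon^{-1}\Delta$ and $B:=\chi_\omega$. For $j\in\N$, put
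\[
E_j:=\chi_{(-j-1,-j]}(A),\quad A_j:=(A+j)E_j,\quad F_j:=\sum_{i\in\N,\ |i-j|\le m}E_i,\quad
Q_j:=F_jB|_{F_jX}.
\]
Then $-1\le A_j\le0$. By (F3), $Q_j$ is positive and invertible on $F_jX$. The following lemma is
proved in Section~\ref{sec-appendix}.

\begin{lemma}\label{lem-good}
There is $C_0\ge1$, depending only on $\omega$, with the following property. For each $m$ there
is $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$, every $E_jX$ contains a closed
subspace $V_j$, of infinite dimension and infinite codimension in $E_jX$, for which
\begin{equation}\label{good}
\|Q_j^{-1}f\|^2+\|Q_j^{-1}A_jf\|^2\le C_0^2\|f\|^2\qquad(f\in V_j).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm-heat}]
Clearly $(iii)$ implies $(ii)$, and $(ii)$ implies $(i)$ by (F4). Assume $(i)$. The parameters
are chosen in this order: $m$ in Step 2, depending only on $\omega$; then any
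$\varepsilon\le\varepsilon_0$; and finally $\eta$ in Step 4.

Let $V_j$ be given by Lemma~\ref{lem-good}, and let $V_j':=E_jX\ominus V_j$. Let $R_j$ and $R_j'$
be the orthogonal projections onto $V_j$ and $V_j'$. We apply Proposition~\ref{prop-model} with
$H_j:=R_j'A_j|_{V_j'}$. Writing $\mathcal A:=\bigoplus_jA_j$, we have
\[
A=-\cN+\mathcal A,\qquad M=M_0+P\quad\text{with}\quad M_0:=-\cN+\cD .
\]
The operators $A$, $M_0$ and $M$ all have domain $D(\cN)$. We shall show that $M$ is similar to a
closed-loop operator.

\smallskip
\emph{Step 1. We produce $W:=M_0-A$ up to an error which is far from the diagonal.}

The operator $W$ is block diagonal, $\|W\|\le104$, and its blocks are
\[
W_j=\Omega_jR_j-A_jR_j-R_jA_jR_j' .
\]
By \eqref{good}, $\|Q_j^{-1}W_j\|\le105C_0$. Put $G_1:=\sum_jQ_j^{-1}W_jE_j$. The $j$-th term has
range in $F_jX$, and each $E_i$ occurs in at most $2m+1$ of the $F_j$. Hence
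\begin{equation}\label{G1}
\|G_1\|\le105C_0\sqrt{2m+1}.
\end{equation}
By the definition of $Q_j$, we have $F_jBG_1E_j=W_jE_j$. So $O:=BG_1-W$ belongs to the Banach space
\[
\mathcal O:=\{Z\in\cL(X):E_iZE_j=0\text{ whenever }|i-j|\le m\}.
\]

\smallskip
\emph{Step 2. We find $Z_1\in\cL(X)$ such that $\|Z_1\|\le\frac14$, $Z_1D(A)\subset D(A)$ and}
\begin{equation}\label{sylv1}
(I+Z_1)M_0-A(I+Z_1)=BG_1\quad\text{\emph{on} }D(A).
\end{equation}

Let $h(t):=\sum_{l\in\mathbb Z}h_le^{\ii lt}$ with $h_l:=l/\max(l^2,m^2)$. We have
$\sum|h_l|^2\le C/m$ and $\sum|h_{l+1}-h_l|^2\le C/m^3$. The Cauchy--Schwarz inequality, applied
on $|t|\le1/m$ and on $1/m<|t|\le\pi$, gives
\[
\|h\|_{L^1(-\pi,\pi)}\le Cm^{-1/2}\|h\|_{L^2}+Cm^{1/2}\|(1-e^{\ii t})h\|_{L^2}\le C_1/m,
\]
with an absolute constant $C_1$. For $Z\in\mathcal O$, define the strong integral
\[
\Theta(Z):=\frac1{2\pi}\int_{-\pi}^\pi h(t)e^{-\ii t\cN}Ze^{\ii t\cN}dt .
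\]
Then $E_i\Theta(Z)E_j=h_{i-j}E_iZE_j$. So $\Theta$ maps $\mathcal O$ into itself with norm at most
$C_1/m$. As $h_l=1/l$ for $|l|>m$, the operator $\Theta(Z)$ preserves $D(\cN)$, and
$\cN\Theta(Z)-\Theta(Z)\cN=Z$ on $D(\cN)$.

We now fix $m$ so large that
\[
\frac{104C_1}{m}\le\frac12\qquad\text{and}\qquad
\frac{2C_1}{m}\big(105C_0\sqrt{2m+1}+104\big)\le\frac14 .
\]
Since $\cD$ and $\mathcal A$ are block diagonal, the map $Z\mapsto\Theta(O-Z\cD+\mathcal AZ)$ is
a contraction of $\mathcal O$. Its fixed point $Z_1$ satisfies $\|Z_1\|\le\frac14$ and
$Z_1M_0-AZ_1=O$. Adding $W$ gives \eqref{sylv1}.

\smallskip
\emph{Step 3. We find $g\in C^1([0,1];\cL(X))$ such that, with an absolute constant $C$,}
\begin{equation}\label{g}
g(0)=(I+Z_1)P,\qquad g'(t)=-g(t)M\ \text{\emph{on} }D(A),\qquad\|g(t)\|+\|g'(t)\|\le C\eta .
\end{equation}

For $t\in[0,2]$, put $P_t:=\sum_je^{tj}PE_j$. By \eqref{P-small}, $\|P_t\|\le2\eta\le1$ and
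$P_te^{-t\cN}=P$. The map $t\mapsto e^{-t\cN}P_t$ is norm continuous, because each $PE_j$ has
range in finitely many of the spaces $E_iX$. Let $\Psi$ be the solution in $\cL(X)$ of
\[
\Psi'(t)=\Psi(t)\big(\cD+e^{-t\cN}P_t\big),\qquad\Psi(0)=I .
\]
It is invertible, and $\|\Psi(t)^{\pm1}\|\le e^{208}$ on $[0,2]$. Since $\cD$ commutes with
$\cN$, we have $\frac d{dt}\Psi(t)e^{-t\cN}f=\Psi(t)e^{-t\cN}Mf$ for $f\in D(A)$. Thus
$s\mapsto\Psi(s)e^{-s\cN}e^{(t-s)M}f$ is constant, and
\[
e^{tM}=\Psi(t)e^{-t\cN}\qquad(0\le t\le2).
\]
In particular $P=P_2\Psi(2)^{-1}e^{2M}$, and the operators $e^{tM}$ and $e^{tM}M$ are bounded by
an absolute constant for $1\le t\le2$. The semigroup $e^{tM}$ is analytic. Therefore
$g(t):=(I+Z_1)P_2\Psi(2)^{-1}e^{(2-t)M}$ has the required properties.

\smallskip
\emph{Step 4. We find $Z_2,G_2\in\cL(X)$, of norm at most $\frac14$, such that $Z_2X\subset D(A)$ and}
\begin{equation}\label{sylv2}
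Z_2M-AZ_2=-(I+Z_1)P-BG_2\quad\text{\emph{on} }D(A).
\end{equation}

By (F4), the pair $[A,B]$ is null controllable in time $1$. The null control $u_f$ of minimal
$L^2$ norm is a bounded linear function of the initial state $f$. Let $y_f$ be the corresponding
trajectory, and define
\[
Y(t)f:=y_f(t),\qquad Y_1(t)f:=\int_t^1y_f(s)\,ds,\qquad U_1(t)f:=\int_t^1u_f(s)\,ds .
\]
These operators are strongly continuous in $t$, and their bounds depend only on $\omega$ and
$\varepsilon$. Integrating the equation over $[t,1]$, we see that $Y_1(t)X\subset D(A)$ and
\begin{equation}\label{integrated}
AY_1(t)=-Y(t)-BU_1(t).
\end{equation}
Define, with strong integrals,
\[
Z_2:=-\int_0^1Y(t)g(t)\,dt,\qquad G_2:=U_1(0)g(0)+\int_0^1U_1(t)g'(t)\,dt .
\]
An integration by parts gives $Z_2=-Y_1(0)g(0)-\int_0^1Y_1(t)g'(t)\,dt$. Since $A$ is closed and
$Y(0)=I$, it follows from \eqref{integrated} that $Z_2X\subset D(A)$ and
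\[
AZ_2=g(0)+\int_0^1Y(t)g'(t)\,dt+BG_2 .
\]
By \eqref{g}, the last integral equals $Z_2M$ on $D(A)$. This proves \eqref{sylv2}. Finally,
$\|Z_2\|+\|G_2\|\le C(\omega,\varepsilon)\eta$, and we choose $\eta$ so that this is at most
$\frac14$.

\smallskip
\emph{Step 5. We conclude.}

Let $T:=I+Z_1+Z_2$. Then $\|T-I\|\le\frac12$ and $TD(A)\subset D(A)$. By \eqref{sylv1} and
\eqref{sylv2},
\[
TM=(A+BK_1)T\quad\text{on }D(A),\qquad\text{where }K_1:=(G_1-G_2)T^{-1}.
\]
For $f\in D(A)$, the function $Te^{tM}f$ is thus a classical solution of $y_t=(A+BK_1)y$. Hence
$e^{t(A+BK_1)}=Te^{tM}T^{-1}$. By \eqref{G1}, $\|K_1\|\le C_\omega:=210C_0\sqrt{2m+1}+1$, and
this constant does not depend on $\varepsilon$.

Put $K:=\varepsilon K_1$. Then $\|K\|\le C_\omega\varepsilon$ and
$\Delta+\chi_\omega K=\varepsilon(A+BK_1)$. Since $\log8<3$, \eqref{model-decay} yields
\[
\big\|e^{t(\Delta+\chi_\omega K)}\big\|\le3\|e^{\varepsilon tM}\|
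\le Ce^{-\frac\varepsilon3t\log t}\qquad(t\ge1).
\]
For $k\in(0,1]$ we take $\varepsilon:=k\min(\varepsilon_0,1/C_\omega)$. This proves $(iii)$ with
$c_\omega:=\frac13\min(\varepsilon_0,1/C_\omega)$.
\end{proof}

\section{Appendix: proof of Lemma \ref{lem-good}}\label{sec-appendix}

It suffices to find $V_j$ of infinite dimension, since we can then pass to a subspace. Fix $j$,
and write $F:=F_j$, $Q:=Q_j$ and $\ell:=(2m+1)\varepsilon$. The projections $E_j$ and $F$ are the
Fourier multipliers given by the indicator functions of
\[
\Xi_j:=\{\xi:j\varepsilon\le|\xi|^2<(j+1)\varepsilon\}\qquad\text{and}\qquad
\Xi:=\bigcup_{i\in\N,\ |i-j|\le m}\Xi_i .
\]
On $\Xi$, the function $|\xi|^2$ varies by at most $\ell$.

If $n=1$ and $\ell\le1$, then $\Xi$ lies in two intervals of length $1$. By (F3), $\|Q^{-1}\|$ is
bounded in terms of $\omega$ alone, so \eqref{good} holds on all of $E_jX$.

Let now $n\ge2$, and let $\theta$ and $L$ be the thickness parameters of $\omega$. We shall show
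that the spectrum of $Q$ below $\theta/2$ has small density per unit volume.

\smallskip
\emph{Step 1. We construct a trace.}

Operators on $FX$ are extended by zero to $X$. For an integer $R\ge1$, let $\chi_R$ be the
indicator function of $[-RL,RL]^n$, and let $v_R$ be the volume of this cube. Then
$\|F\chi_R\|_2^2=(2\pi)^{-n}|\Xi|v_R$. The formula
\[
\tau_R(T):=\tr(\chi_RT\chi_R)/\|F\chi_R\|_2^2
\]
defines a state on $\cL(FX)$. Let $\tau$ be a weak-$*$ cluster point of $\tau_R$ as $R\to\infty$.
It vanishes on operators of finite rank. The number $\tau(E_j)=|\Xi_j|/|\Xi|$ is positive, does
not depend on $\varepsilon$, and tends to $1/(2m+1)$ as $j\to\infty$. Hence
\begin{equation}\label{tauE}
\tau(E_j)\ge c(m,n)>0 .
\end{equation}

Let $\mathfrak A\subset\cL(FX)$ be the unital $C^*$-algebra generated by the operators of finite
rank, the bounded Fourier multipliers, and the operators $F\phi F$ with $\phi\in L^\infty(\R^n)$.
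Each of these generators $G$ satisfies
\begin{equation}\label{folner}
\|[G,\chi_R]\|_2^2=o(v_R)\quad\text{as }R\to\infty .
\end{equation}
This is clear if $G$ has finite rank. A bounded multiplier supported in $\Xi$ is the convolution
with some $\varphi\in L^2$. In that case the left-hand side equals
$\int|\varphi(z)|^2\|\chi_R(\cdot+z)-\chi_R\|_{L^2}^2\,dz$, and dominated convergence applies. The
case of $F\phi F$ follows from that of $F$, since $\phi$ commutes with $\chi_R$.

For $T\in\cL(FX)$, both $\tr(\chi_RTG\chi_R)$ and $\tr(\chi_RGT\chi_R)$ differ from
$\tr(\chi_RT\chi_RG\chi_R)$ by at most $\|T\|\,\|F\chi_R\|_2\,\|[G,\chi_R]\|_2$. By
\eqref{folner}, $\tau(TG)=\tau(GT)$. Consequently $\tau$ is a tracial state on $\mathfrak A$.

\smallskip
\emph{Step 2. We show that $Q\ge\theta+\beta$, where $\beta\in\mathfrak A$ is self-adjoint and
$\tau(\beta^2)\to0$ as $\ell\to0$, uniformly in $j$.}

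On each cube $\mathcal C$ of the lattice $L\mathbb Z^n$, set
$b:=\theta L^n\chi_\omega/|\omega\cap\mathcal C|-\theta$. Then $\chi_\omega\ge\theta+b$ and
$|b|\le1$, and $b$ has mean zero on each such cube. Put $\beta:=FbF$, so that $Q\ge\theta+\beta$.

Let $b_R:=b\chi_R$. We have $\beta\chi_R=Fb_RF+Fb[F,\chi_R]$. We use \eqref{folner}, and compute
$\|Fb_RF\|_2$ with the unitary Fourier transform. This gives
\begin{equation}\label{variance}
\tau(\beta^2)\le\limsup_{R\to\infty}\frac1{v_R}\int_{\R^n}|\widehat{b_R}(\zeta)|^2\,
\frac{|\Xi\cap(\Xi+\zeta)|}{|\Xi|}\,d\zeta .
\end{equation}

Fix $r>0$. If $\widehat f$ is supported in $\{|\zeta|\le r\}$, the Poincar\'e inequality on each
cube gives $|\langle b_R,f\rangle|\le L\|b_R\|\|\nabla f\|\le Lr\,v_R^{1/2}\|f\|$. So the region
$|\zeta|\le r$ contributes at most $L^2r^2$ to \eqref{variance}.

Next let $|\zeta|>r$ and $\ell\le r^2/2$. If $\xi\in\Xi\cap(\Xi+\zeta)$, then
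$|2\xi\cdot\zeta-|\zeta|^2|\le\ell$. This forces $|\xi|\ge r/4$. For a given value of $|\xi|$, it
also confines the cosine of the angle between $\xi$ and $\zeta$ to an interval of length at most
$4\ell/r^2$. Let $\psi(s)$ be the supremum, over intervals $I$ of length $s$, of the normalized
measure of $\{\sigma\in\mathbb S^{n-1}:\sigma_1\in I\}$. Since $n\ge2$, we have $\psi(s)\to0$ as
$s\to0$. The set $\Xi$ is radial, so polar coordinates give
$|\Xi\cap(\Xi+\zeta)|\le\psi(4\ell/r^2)|\Xi|$. Altogether,
\[
\tau(\beta^2)\le L^2r^2+\psi(4\ell/r^2).
\]
Choosing first $r$ and then $\ell$ small proves the claim.

\smallskip
\emph{Step 3. We construct $V_j$.}

By Step 2 and \eqref{tauE}, there is $\varepsilon_0>0$, independent of $j$, such that
\begin{equation}\label{eps0}
8\theta^{-2}\tau(\beta^2)<\tau(E_j)\quad\text{for }\varepsilon\le\varepsilon_0 .
\end{equation}
Let $\varrho$ be the GNS representation of $(\mathfrak A,\tau)$. Then $\tau$ induces a faithful
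normal tracial state, still denoted by $\tau$, on the von Neumann algebra
$\varrho(\mathfrak A)''$. Let $q$ be the spectral projection of $\varrho(Q)$ for the interval
$[0,\theta/2)$. By Step 2, $q\varrho(\beta)q\le-\frac\theta2q$. The Cauchy--Schwarz inequality
gives $\frac\theta2\tau(q)\le\tau(q)^{1/2}\tau(\beta^2)^{1/2}$. By \eqref{eps0}, it follows that
$2\tau(q)<\tau(E_j)$.

The left and right support projections of $q\varrho(A_j)$ have the same trace, which is at most
$\tau(q)$. Hence the projection onto
\[
\operatorname{Ran}\varrho(E_j)\cap\ker q\cap\ker\big(q\varrho(A_j)\big)
\]
has trace at least $\tau(E_j)-2\tau(q)>0$. Let $u$ be a unit vector of this space, and put
\[
H:=E_j\big(Q^{-2}+A_jQ^{-2}A_j\big)E_j\in\mathfrak A .
\]
Both $u$ and $\varrho(A_j)u$ lie in $\ker q$, on which $\varrho(Q)\ge\theta/2$. Therefore
\begin{equation}\label{Hsmall}
\langle\varrho(H)u,u\rangle
=\|\varrho(Q)^{-1}u\|^2+\|\varrho(Q)^{-1}\varrho(A_j)u\|^2\le8\theta^{-2}.
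\end{equation}

Let $V_j$ be the spectral subspace of $H|_{E_jX}$ for the interval $[0,9\theta^{-2}]$, and let
$R_j$ be the projection onto it. Then $H+9\theta^{-2}R_j\ge9\theta^{-2}E_j$. If $V_j$ had finite
dimension, we would have $\tau(R_j)=0$, hence $\varrho(R_j)=0$ and
$\varrho(H)\ge9\theta^{-2}\varrho(E_j)$. This contradicts \eqref{Hsmall}. So $V_j$ has infinite
dimension, and \eqref{good} holds on it with $C_0=3/\theta$. \qed

\end{document}
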